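# THE SIMPLICIAL MEDIAN OF AN ANGULARLY SYMMETRIC DENSITY: NORMAL AND NONNORMAL LIMITS

Claude

*Autonomous unpublished manuscript*

Let $P$ be an absolutely continuous, angularly symmetric law on $\mathbb R^d$, $d\ge2$. We show that Liu's simplicial median is $\sqrt n$-consistent with no further assumption. If, in addition, slabs of width $r$ about the center have probability $O(r)$ uniformly in their direction, then the median defined by open simplices is asymptotically normal, with an explicit nonsingular covariance. No smoothness or positivity of the density is needed. Under the same assumptions, the median defined by closed simplices is, to first order, the open median moved to the nearest observation whenever one is close enough. In the plane, if the density is also continuous and positive at the center, the closed median has a limit law that is not normal. This settles a case left open by Arcones, Chen and Giné (1994).

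*AMS subject classifications.* Primary 62F12; secondary 62E20, 60D05.

*Key words and phrases.* Simplicial median, U-processes, angular symmetry, $j$-facets, Poisson process.

## 1. Introduction

The simplicial median of Liu (1990) is a point covered by as many sample simplices as possible. It maximizes a U-process, and Arcones, Chen and Giné (1994), hereafter ACG, used this to prove that it is asymptotically normal for smooth, angularly symmetric densities. This paper removes their smoothness, positivity and nondegeneracy conditions. It also finds the limit law in the one case where they could not, that of Liu's original definition in the plane.

Let $X,X_1,X_2,\dots$ be i.i.d. with an absolutely continuous law $P$ on $\mathbb R^d$, $d\ge2$. Write $\overline S(x_0,\dots,x_d)$ for the convex hull of $x_0,\dots,x_d$ and $S(x_0,\dots,x_d)$ for its interior. The depth and the empirical depth are

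$$D(\theta)=P^{d+1}\{\theta\in S\},\qquad D_n(\theta)=\binom n{d+1}^{-1}\sum_{i_0<\dots<i_d\le n}I\big(\theta\in S(X_{i_0},\dots,X_{i_d})\big),$$

and $\overline D_n$ is defined in the same way from $\overline S$. An *open median* is a sequence of random vectors $\theta_n$ with $D_n(\theta_n)\ge\max D_n-o_P(1/n)$. A *closed median* $\overline\theta_n$ satisfies the same condition for $\overline D_n$. Liu used closed simplices.

Theorem 3.1 of ACG gives a normal limit for $\sqrt n\,\theta_n$ under four hypotheses:

- (P1) $P$ is angularly symmetric about $0$ and has a density $f$ with $f(0)\neq0$.
- (P2) $f$ is $C^2$, its first derivatives are integrable, and so are the local suprema of its second derivatives.
- (P3) The angular densities about points near $0$ are uniformly bounded.
- (P4) The Hessian of $D$ at $0$ is nonsingular.

For $d=2$ they also state a variant with one continuous, integrable derivative and further domination conditions. For $\sqrt n\,\overline\theta_n$ they obtain the same limit when $d\ge3$. When $d=2$ they obtain only tightness, and their Remark 3.4 leaves convergence open. We know of no later published treatment of these questions. Related work concerns the depth itself, either as a process [Dümbgen (1992), Arcones and Giné (1993)] or at a fixed point [Oja and Nyblom (1989), Nagy, Wendler and Jentsch (2026)].

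We keep angular symmetry, with center $0$, and use the following two conditions.

**(A)** $P$ has a density $f$, and $X/|X|$ and $-X/|X|$ have the same law.

**(B)** There is $L<\infty$ such that $\Pr\{|\langle u,X\rangle|\le r\}\le Lr$ for all unit vectors $u$ and all $r>0$.

Condition (B) follows from (P2). It also holds for every measurable density with $f(x)\le C(1+|x|)^{-d}$.

In Section 2 we expand the depth process near $0$ under (A) and (B), without differentiating $f$. The expansion combines Gauss's solid angle formula with the sign-change argument of Wendel (1962). It consists of a random paraboloid and a jump of order $1/n$ at each observation.

In Section 3 we prove that both medians are $O_P(n^{-1/2})$ under (A) alone. The proof counts the facets crossed by a segment, a technique taken from Welzl (2001) and Wagner and Welzl (2001). We then show that (A) and (B) imply

$$\sqrt n\,\theta_n\to_d N(0,\Gamma)$$

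for an explicit nonsingular $\Gamma$. Among densities satisfying (A) that are comparable to a radial function, (B) is also necessary for a nondegenerate limit at this rate. We do not claim that it is necessary in general.

Section 4 treats closed simplices under (A) and (B), and gives a necessary and sufficient condition for the two medians to be asymptotically equivalent. If $d=2$ and $f$ is continuous and positive at $0$, they are not equivalent, and $\sqrt n\,\overline\theta_n$ converges to a nonnormal law. For standard bivariate normal data, $\overline\theta_n$ is an observation with limiting probability $1-e^{-3\pi/2}\approx0.991$. Its limit law has variance about $2.22$ per coordinate, against $4/\pi\approx1.27$ for $\theta_n$.

We write $P_n$ for the empirical measure, $U_n(h)$ for the U-statistic with symmetric kernel $h$, and $\pi_kh$ for the Hoeffding projections. Thus, for $h$ of order $m$,

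$$U_n(h)=P^mh+\sum_{k=1}^m\binom mkU_n(\pi_kh).$$

We use the following consequence of Arcones and Giné [(1993), Corollary 5.7 and (1.7)]; see also ACG, Remark 2.3. Let $h_\theta(\mathbf x)$, $\theta\in\mathbb R^d$, be jointly Borel symmetric indicator kernels that form a Vapnik–Červonenkis (VC) class. Then, for $1\le k\le m$,

$$\sup_\theta|U_n(\pi_kh_\theta)|=O_P(n^{-k/2}).\tag{1.1}$$

If moreover $P^m(h_\theta-h_0)^2\to0$ as $\theta\to0$, then for every $\delta_n\to0$,

$$\sup_{|\theta|\le\delta_n}|U_n(\pi_k(h_\theta-h_0))|=o_P(n^{-k/2}).\tag{1.2}$$

For all our kernels, $\{\theta:h_\theta(\mathbf x)=1\}$ is an intersection of a bounded number of halfspaces. Such a family takes $O(N^d)$ patterns on $N$ values of $\mathbf x$, so it is VC.

The class $\mathcal C$ of intersections of at most $d$ open halfspaces is Donsker [Dudley (1984)]. Hence

$$\eta_n:=\sup_{C\in\mathcal C}|P_n(C)-P(C)|=O_P(n^{-1/2}),$$

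and $\sqrt n(P_n-P)$ is asymptotically equicontinuous on $\mathcal C$ for the distance $P(C\triangle C')$. Finally, $\sigma$ denotes the uniform probability on the sphere $S^{d-1}$, and $\operatorname{sgn}0=0$.

## 2. The depth process near the center

Condition (A) is assumed throughout this section. For linearly independent $y=(y_1,\dots,y_{d-1})$, let $u(y)$ be the unit normal to their span with $\det(y,u(y))>0$. Let $\nu$ be the law of $u(X_1,\dots,X_{d-1})$. For $u\in S^{d-1}$ put

$$p(u)=\int_{u^\perp}f\in[0,\infty],\qquad\psi_\theta(u)=E\operatorname{sgn}\langle u,X-\theta\rangle,\qquad J(\theta)=\int|\psi_\theta|\,d\nu .$$

Let $H(u,\theta)$ be the slab of points $x$ with $\langle u,x\rangle$ strictly between $0$ and $\langle u,\theta\rangle$. Every halfspace whose boundary contains $0$ has probability $1/2$, so

$$\psi_\theta(u)=-2\operatorname{sgn}\langle u,\theta\rangle\,P(H(u,\theta)).\tag{2.1}$$

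The first lemma shows that averaging over $u$ supplies the differentiability that we need.

**LEMMA 2.1.** (i) *$\nu\ll\sigma$, and $p>0$ $\nu$-almost everywhere.*

(ii) *There is $c>0$ such that $J(\theta)\ge c\min(|\theta|,1)$ for all $\theta$. If*

$$\int p(u)|\langle u,e\rangle|\,\nu(du)=\infty\quad\text{for every }e\in S^{d-1},\tag{2.2}$$

*then $J(\theta)/|\theta|\to\infty$ as $\theta\to0$.*

(iii) *Under* (B), *$p\le L$ almost everywhere, $|\psi_\theta|\le2L|\theta|$, and*

$$\big\|\psi_\theta+2p\,\langle\cdot,\theta\rangle\big\|_{L_2(\nu)}=o(|\theta|)\quad\text{as }\theta\to0.$$

**PROOF.** By the linear Blaschke–Petkantschin formula [Schneider and Weil (2008), Theorem 7.2.1], $\nu$ has a $\sigma$-density proportional to

$$\int_{(u^\perp)^{d-1}}|\det(y,u)|\,f(y_1)\cdots f(y_{d-1})\,dy.$$

This vanishes where $p(u)=0$, which proves (i).

For $h\in L_1(|x|^{-1}dx)$ and $\theta\ne0$, define

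$$T_\theta h(u)=\frac1{|\theta|}\Big(\int_{H(u,\theta)}h-|\langle u,\theta\rangle|\int_{u^\perp}h\Big).$$

There are positive constants, depending only on $d$, such that

$$c\min(s,1)\le\sigma\{|u_1|\le s\}\le Cs,\qquad\int\Big(\int_{u^\perp}h\Big)\sigma(du)=c_d\int\frac{h(x)}{|x|}\,dx.\tag{2.3}$$

The identity follows from polar coordinates, and $c_d$ is the density of $u_1$ at zero. By Fubini's theorem, $\|T_\theta h\|_{L_1(\sigma)}\le C'\int|h(x)||x|^{-1}dx$ uniformly in $\theta$. If $h$ is continuous with compact support, then $T_\theta h\to0$ uniformly as $\theta\to0$. Such functions are dense, so $T_\theta h\to0$ in $L_1(\sigma)$ for every $h\in L_1(|x|^{-1}dx)$. By (i),

$$T_\theta h\to0\quad\text{in }\nu\text{-measure}.\tag{2.4}$$

For (ii), take $h_K=\min(f,K)I(|x|\le K)$ and $p_K(u)=\int_{u^\perp}h_K$. For fixed $K$ the functions $T_\theta h_K$ are uniformly bounded, so (2.1) and (2.4) give

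$$\liminf_{\theta\to0}\frac{J(\theta)}{|\theta|}\ge2\min_{|e|=1}\int p_K(u)|\langle u,e\rangle|\,\nu(du).$$

Since $p_K\uparrow p$, part (i) shows that the right side is positive for large $K$. Under (2.2) it tends to infinity with $K$, by monotone convergence and compactness of the sphere. As $J$ is nondecreasing along rays from $0$, (ii) follows.

For (iii), integrate (B) over $u$ to get $cE\min(r/|X|,1)\le Lr$. Dividing by $r$ and letting $r\downarrow0$ gives $E|X|^{-1}<\infty$, so (2.4) applies to $h=f$. The bound $P(H(u,\theta))\le L|\langle u,\theta\rangle|$ then yields both inequalities in (iii). Bounded convergence yields the expansion. □

Under (B) we define

$$M=\int p(u)^2uu^\top\,\nu(du),\qquad\Delta(x)=\int\operatorname{sgn}\langle u,x\rangle\,p(u)\,u\,\nu(du).\tag{2.5}$$

The matrix $M$ is positive definite by Lemma 2.1(i). The function $\Delta$ is bounded, and $P\Delta=0$. Put $|t|_M^2=t^\top Mt$ and

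$$Z_n=\tfrac12M^{-1}\sqrt n\,P_n\Delta,\qquad\Gamma=\tfrac14M^{-1}P(\Delta\Delta^\top)M^{-1}.\tag{2.6}$$

By the central limit theorem, $Z_n\to_dN(0,\Gamma)$.

**LEMMA 2.2.** *Under* (B), *$\Gamma$ is nonsingular.*

**PROOF.** Suppose that $\langle e,\Delta(X)\rangle=0$ a.s. for some $e\ne0$. Then $\{x\in\operatorname{supp}P:\langle e,\Delta(x)\rangle=0\}$ has positive Lebesgue measure. It therefore contains three points $x_-=x-se$, $x$ and $x_+=x+s'e$, with $s,s'>0$ and $x\notin\mathbb Re$. We get

$$0=\int\big(\operatorname{sgn}\langle u,x_+\rangle-\operatorname{sgn}\langle u,x_-\rangle\big)\langle u,e\rangle\,p(u)\,\nu(du).$$

The integrand is nonnegative, and it is $\nu$-a.e. positive on the open set $O=\{u:\langle u,x_-\rangle\langle u,x_+\rangle<0\}$. So $\nu(O)=0$.

Now choose $y_2,\dots,y_{d-1}\in\operatorname{supp}P$ such that $e,x,y_2,\dots,y_{d-1}$ are linearly independent. Then $u(x,y_2,\dots,y_{d-1})\in O$. Continuity of $u(\cdot)$ gives $\nu(O)>0$, a contradiction. □

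We next express the depth through solid angles. Let $\operatorname{cone}(v_1,\dots,v_d)$ be the set of linear combinations of the $v_i$ with strictly positive coefficients. For $y$ as above and $x\in\mathbb R^d$, set

$$\Omega(x,y)=\sigma(\operatorname{cone}(x,y))\operatorname{sgn}\langle u(y),x\rangle.$$

The relations $w\in\operatorname{cone}(x,y)$ and $x\in\operatorname{cone}(w,-y)$ are equivalent, and they force $\langle u(y),x\rangle$ and $\langle u(y),w\rangle$ to have the same sign. Hence, for every $x$,

$$\Omega(x,y)=\int\operatorname{sgn}\langle u(y),w\rangle\,I\big(x\in\operatorname{cone}(w,-y)\big)\,\sigma(dw).\tag{2.7}$$

For almost every $w$ the cone in (2.7) is an intersection of $d$ open halfspaces.

**LEMMA 2.3.** (i) *Let $Q$ be an absolutely continuous law, and put $\psi^Q(u)=\int\operatorname{sgn}\langle u,z\rangle Q(dz)$ and $a(Q)=\int\sigma(\operatorname{cone}(x_1,\dots,x_d))\,dQ^d$. Then for every $x$,*

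$$Q^d\{0\in S(x,\cdot)\}=a(Q)I(x\neq0)-d\int\Omega(x,y)\,\psi^Q(u(y))\,Q^{d-1}(dy).\tag{2.8}$$

(ii) *We have $a(P)=2^{-d}$. For every bounded odd Borel function $\phi$ on $S^{d-1}$ and every $x$,*

$$\int\Omega(x,y)\,\phi(u(y))\,P^{d-1}(dy)=2^{-d}\int\operatorname{sgn}\langle u,x\rangle\,\phi(u)\,\nu(du).\tag{2.9}$$

**PROOF.** Both sides of (2.8) vanish at $x=0$, so let $x_0=x\ne0$. For almost all $x_1,\dots,x_d$, the points $x_0,\dots,x_d$ are affinely independent and any $d$ of them are linearly independent. Let $\beta_0,\dots,\beta_d$ be the barycentric coordinates of $0$, which are then nonzero. Let $K_i$ be the cone generated by the vertices other than $x_i$.

Almost every ray from $0$ crosses the facet opposite $x_i$ exactly when its direction is in $K_i$. It leaves the simplex there if $\beta_i>0$ and enters if $\beta_i<0$. Counting exits minus entries and averaging over rays gives Gauss's formula

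$$I(0\in S(x_0,\dots,x_d))=\sum_{i=0}^d\operatorname{sgn}(\beta_i)\,\sigma(K_i).$$

Multiply by $\operatorname{sgn}\beta_0$, which leaves the left side unchanged. For $i\ge1$, let $y^i$ be $(x_1,\dots,x_d)$ with $x_i$ deleted. Since $\beta_0\langle u(y^i),x_0\rangle+\beta_i\langle u(y^i),x_i\rangle=0$, we obtain

$$I(0\in S(x_0,\dots,x_d))=\sigma(K_0)-\sum_{i=1}^d\Omega(x_0,y^i)\operatorname{sgn}\langle u(y^i),x_i\rangle.$$

Integration gives (2.8).

The integrand on the left of (2.9) depends only on the directions of the $y_j$. By (A), we may average it over the $2^{d-1}$ sign changes of $y$. These do not affect $\operatorname{sgn}\langle u(y),x\rangle\,\phi(u(y))$. When this factor is nonzero, the cones $\operatorname{cone}(x,\pm y_1,\dots,\pm y_{d-1})$ partition a halfspace up to a null set, so their mean $\sigma$-measure is $2^{-d}$. This proves (2.9). Changing all $d$ signs gives $a(P)=2^{-d}$ in the same way. □

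Let $g_\theta(x)=P^d\{\theta\in S(x,\cdot)\}$. The corresponding function for closed simplices is $g_\theta(x)+I(x=\theta)$. The Hoeffding decompositions are therefore

$$\begin{aligned}D_n(\theta)&=D(\theta)+(d+1)(P_n-P)g_\theta+R_n(\theta),\\ \overline D_n(\theta)&=D(\theta)+(d+1)(P_n-P)g_\theta+(d+1)P_n\{\theta\}+\overline R_n(\theta),\end{aligned}\tag{2.10}$$

where $R_n$ and $\overline R_n$ collect the terms of order at least two. The observations are a.s. distinct, so (1.1) gives

$$\sup_\theta\big(\overline D_n(\theta)-D_n(\theta)\big)=O_P(1/n).\tag{2.11}$$

**THEOREM 2.4.** *Assume* (A) *and* (B). *Let $\kappa=d(d+1)2^{1-d}$ and $\Xi_n=\{\sqrt nX_1,\dots,\sqrt nX_n\}$. For each $K<\infty$, uniformly in $|t|\le K$,*

$$n\big(D_n(t/\sqrt n)-D_n(0)\big)=\kappa\big(|Z_n|_M^2-|t-Z_n|_M^2\big)-(d+1)2^{-d}I(t\in\Xi_n)+o_P(1)\tag{2.12}$$

*and*

$$n\big(\overline D_n(t/\sqrt n)-D_n(0)\big)=\kappa\big(|Z_n|_M^2-|t-Z_n|_M^2\big)+(d+1)(1-2^{-d})I(t\in\Xi_n)+o_P(1).\tag{2.13}$$

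**PROOF.** Let $P_\theta$ be the law of $X-\theta$. Translation is continuous in $L_1$, so the total variation norm $\varepsilon(\theta)=\|P_\theta-P\|$ tends to zero with $\theta$. We treat the terms of (2.10) in turn.

*The mean.* Put $Q_s=(1-s)P+sP_\theta$, so that $\psi^{Q_s}=s\psi_\theta$. Differentiate the polynomial $s\mapsto Q_s^{d+1}\{0\in S\}$ and apply (2.8). The term $a(Q_s)$ drops out because $P_\theta-P$ has total mass zero, and we get

$$D(\theta)-D(0)=-d(d+1)\int_0^1s\int\omega_\theta(y)\,\psi_\theta(u(y))\,Q_s^{d-1}(dy)\,ds,$$

where $\omega_\theta(y)=\int\Omega(x,y)(P_\theta-P)(dx)$.

If $C$ is a simplicial cone with vertex $0$, then $C\triangle(\theta+C)$ is covered, up to a null set, by $d$ slabs $H(u,\theta)$. Thus (2.7) and (B) give $|\omega_\theta|\le dL|\theta|$, and the integrand above is uniformly $O(|\theta|^2)$. Replacing $Q_s^{d-1}$ by $P^{d-1}$ therefore costs $O(|\theta|^2\varepsilon(\theta))$. By (2.9) and Lemma 2.1(iii),

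$$D(\theta)-D(0)=-\frac{d(d+1)}{2^{d+1}}\int\psi_\theta^2\,d\nu+o(|\theta|^2)=-\kappa|\theta|_M^2+o(|\theta|^2).\tag{2.14}$$

*The linear term.* By (2.8),

$$g_\theta(x)=a(P_\theta)I(x\ne\theta)-d\int\Omega(x-\theta,y)\,\psi_\theta(u(y))\,P_\theta^{d-1}(dy).$$

By (2.7), $|(P_n-P)\Omega(\cdot-\theta,y)|\le\eta_n$ for all $\theta$ and $y$. We first apply $P_n-P$ and then replace $P_\theta^{d-1}$ by $P^{d-1}$. With (2.9), this gives

$$(P_n-P)g_\theta=-a(P_\theta)P_n\{\theta\}-\frac d{2^d}\int\big[(P_n-P)\operatorname{sgn}\langle u,\cdot-\theta\rangle\big]\psi_\theta(u)\,\nu(du)+O\big(\eta_n|\theta|\varepsilon(\theta)\big).$$

Let $|\theta|\le K/\sqrt n$. By asymptotic equicontinuity on halfspaces, the bracket equals $P_n\operatorname{sgn}\langle u,\cdot\rangle+o_P(n^{-1/2})$ uniformly in $u$ and $\theta$. It is also uniformly $O_P(n^{-1/2})$. Moreover $|a(P_\theta)-2^{-d}|\le d\varepsilon(\theta)$. Lemma 2.1(iii) now gives, uniformly,

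$$(P_n-P)g_\theta=-2^{-d}P_n\{\theta\}+d2^{1-d}\langle\theta,P_n\Delta\rangle+o_P(1/n).\tag{2.15}$$

*The higher terms.* Almost surely $0$ is on the boundary of no sample simplex. Hence both families of kernels are $L_2$-continuous at $0$, and $\overline R_n(0)=R_n(0)$ a.s. By (1.2), both $R_n(\theta)$ and $\overline R_n(\theta)$ equal $R_n(0)+o_P(1/n)$, uniformly in $|\theta|\le K/\sqrt n$.

Substitute these estimates in (2.10) and use $\sqrt nP_n\Delta=2MZ_n$. □

## 3. The empirical simplicial median

The rate of convergence does not require (B). We deduce it from the following sharp form of Lovász's lemma, which is a version of the upper bound theorem for polytopes [Welzl (2001); see also Clarkson (1993)].

> Take $n$ points in general position in $\mathbb R^d$. A *$j$-facet* is an oriented simplex spanned by $d$ of the points with exactly $j$ points on its positive side. A directed line passes through the relative interior of at most $\binom{j+d-1}{d-1}$ $j$-facets from the positive to the negative side.

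**THEOREM 3.1.** *Assume* (A). *Let $\tau_n$ be an open median, a closed median or, more generally, any sequence of random vectors with $\overline D_n(\tau_n)\ge D_n(0)-O_P(1/n)$. Then $\sqrt n\,\tau_n=O_P(1)$. If* (2.2) *holds, then $\sqrt n\,\tau_n\to0$ in probability.*

**PROOF.** Almost surely the points $0,X_1,\dots,X_n$ are in general position. Let $h_\theta(x_1,\dots,x_d)$ be the indicator of the event that the $x_i$ are linearly independent and

$$\theta=\sum_i\lambda_ix_i\quad\text{with all }\lambda_i>0\text{ and }\sum_i\lambda_i>1.$$

This says that the open segment from $0$ to $\theta$ crosses the relative interior of the facet with vertices $x_i$. Put $q(\theta)=P^dh_\theta$ and $q_n(\theta)=U_n(h_\theta)$. By (1.1), $\sup|q_n-q|=O_P(n^{-1/2})$.

We first bound $q$ from below. With $u=u(X_1,\dots,X_{d-1})$ we have $\lambda_d=\langle u,\theta\rangle/\langle u,X_d\rangle$. So $\lambda_d>1$ exactly when $X_d\in H(u,\theta)$, which has probability $J(\theta)/2$. The value of $\lambda_d$ and the signs of the other $\lambda_i$ depend on $X_1,\dots,X_{d-1}$ only through their directions. Changing the sign of $X_i$ changes only the sign of $\lambda_i$. By (A),

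$$q(\theta)\ge\Pr\{\lambda_1>0,\dots,\lambda_{d-1}>0,\ \lambda_d>1\}=2^{-d}J(\theta).\tag{3.1}$$

Call $\theta$ generic if it lies neither in the affine hull of $d$ observations nor in the linear span of $d-1$ observations. For such $\theta$, the segment from $0$ to $\theta$ crosses $m=\binom ndq_n(\theta)$ sample facets and meets no face of lower dimension. For a crossed facet $F$, let $j(F)$ be the number of observations strictly on the side of $\theta$. At $F$ the segment enters $j(F)$ simplices and leaves $n-d-j(F)$. Therefore

$$\binom n{d+1}\big(D_n(\theta)-D_n(0)\big)=\sum_Fk(F),\qquad k(F)=2j(F)-n+d.$$

The halfspace on the side of $\theta$ does not contain $0$, so its probability is at most $1/2$. Thus $k(F)\le\ell:=2n\eta_n+d$, and consequently $k(F)\le2\ell-|k(F)|$.

By the result quoted above, each value of $k(F)$ occurs at most $b=\binom{n-1}{d-1}$ times. So at most $(2s+1)b$ crossed facets have $|k(F)|\le s$. Taking $s=m/(4b)$ gives

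$$\sum_F|k(F)|\ge s\big(m-(2s+1)b\big)=\frac{m^2}{8b}-\frac m4.$$

Combine these bounds and divide by $n\binom nd=n^2b/d$ to obtain

$$\frac{n-d}{n(d+1)}\big(D_n(\theta)-D_n(0)\big)\le\Big(4\eta_n+\frac{2d+1}n\Big)q_n(\theta)-\frac{q_n(\theta)^2}{8d}.$$

Solving this quadratic inequality for $q_n(\theta)$ and using (3.1), we find

$$J(\theta)\le C\sqrt{\big(D_n(0)-D_n(\theta)\big)^+}+\zeta_n.\tag{3.2}$$

Here $C$ depends only on $d$, and $\zeta_n=O_P(n^{-1/2})$ does not depend on $\theta$.

Generic points are dense and $J$ is continuous. Also $D_n(\theta')\ge D_n(\theta)$ for all $\theta'$ near $\theta$, because the simplices are open. Hence (3.2) holds for every $\theta$. By (2.11), $D_n(\tau_n)\ge D_n(0)-O_P(1/n)$, so $J(\tau_n)=O_P(n^{-1/2})$. Both conclusions follow from Lemma 2.1(ii). □

**THEOREM 3.2.** *Assume* (A) *and* (B). *Every open median satisfies*

$$\sqrt n\,\theta_n=\frac1{2\sqrt n}\sum_{i=1}^nM^{-1}\Delta(X_i)+o_P(1)\to_dN(0,\Gamma),$$

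*where $M$, $\Delta$ and the nonsingular matrix $\Gamma$ are given by* (2.5) *and* (2.6).

**PROOF.** By Theorem 3.1, $t_n=\sqrt n\,\theta_n$ is tight. Choose $t_n'\notin\Xi_n$ with $|t_n'-Z_n|\le1/n$. Apply (2.12) at $t_n$ and at $t_n'$. The indicator term is nonpositive at $t_n$ and zero at $t'_n$. The defining property of $\theta_n$ therefore gives $\kappa|t_n-Z_n|_M^2\le o_P(1)$. Nonsingularity of $\Gamma$ is Lemma 2.2. □

**REMARK 3.3** (Checking the hypotheses). Each of the following implies (B).

(a) $f$ has an integrable weak gradient. The density of $\langle u,X\rangle$ then has total variation at most $\int|\nabla f|$, so it is bounded uniformly in $u$.

(b) $f(x)\le g(|x|)$ with $\int g(|x|)|x|^{-1}dx<\infty$. Indeed, by (2.3) the probability in (B) is at most $Cr\int g(|x|)|x|^{-1}dx$.

By (a), Theorem 3.2 contains Theorem 3.1 of ACG and its planar variant. By (2.14), their matrix $A$ equals $2\kappa M$, so (P4) is automatic. Case (b) includes all bounded densities with compact support, even those that are nowhere continuous or that vanish near the center.

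**COROLLARY 3.4.** *Assume* (A), *and suppose that $g(|x|)\le f(x)\le Cg(|x|)$ for some Borel function $g\ge0$ and some $C<\infty$. The following are equivalent: condition* (B); *$E|X|^{-1}<\infty$; and convergence of $\sqrt n\,\theta_n$ to a nondegenerate normal law. If they fail, then $\sqrt n\,\theta_n\to0$ in probability.*

**PROOF.** If $E|X|^{-1}<\infty$, then (B) holds by Remark 3.3(b), and (B) gives the normal limit by Theorem 3.2. If $E|X|^{-1}=\infty$, then $\int_0^\infty g(r)r^{d-2}dr=\infty$. So $p\equiv\infty$, (2.2) holds, and Theorem 3.1 applies. □

**EXAMPLE 3.5.** Let $f$ be spherically symmetric with $\mu=E|X|^{-1}<\infty$. Then $\nu=\sigma$, $p\equiv c_d\mu$ and $M=(p^2/d)I$. Since $\int|u_1|\,d\sigma=2c_d/(d-1)$,

$$\tfrac12M^{-1}\Delta(x)=\frac d{(d-1)\mu}\,\frac x{|x|},\qquad\Gamma=\frac d{(d-1)^2\mu^2}\,I.$$

These are also the influence function and the asymptotic covariance of the spatial median. For $N(0,I)$ in the plane, $\mu^2=\pi/2$ and $\Gamma=(4/\pi)I$, in agreement with Example 3.3 of ACG.

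## 4. Closed simplices

In (2.13) the jump at each observation is upward. An observation therefore beats the top of the paraboloid if its distance from $Z_n$, on the scale of that expansion, is less than $\rho$, where

$$\rho^2=\frac{(d+1)(1-2^{-d})}\kappa=\frac{2^d-1}{2d}.$$

In this section, distances and balls refer to the norm $|\cdot|_M$, and balls have positive radius. For a closed set $F\subset\mathbb R^d$, define

$$\Phi(z,F)=\begin{cases}\text{the point of }F\text{ nearest to }z,&\operatorname{dist}(z,F)<\rho,\\ z,&\text{otherwise,}\end{cases}$$

with ties broken lexicographically. Let $\Lambda_n(B)=nP(n^{-1/2}B)$ be the expected number of points of $\Xi_n$ in $B$.

**THEOREM 4.1.** *Assume* (A) *and* (B). *Let $\theta_n$ be an open median and $\overline\theta_n$ a closed median.*

(i) *$\sqrt n\,\overline\theta_n=\Phi(\sqrt n\,\theta_n,\Xi_n)+o_P(1)$.*

(ii) *$\sqrt n(\overline\theta_n-\theta_n)\to0$ in probability if and only if either $\Lambda_n(B)\to0$ for every ball $B$, or $\Lambda_n(B)\to\infty$ for every ball $B$.*

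(iii) *Suppose that $\Lambda_n$ converges vaguely to a locally finite measure $\Lambda$. Let $\Pi$ be the set of points of a Poisson process with mean measure $\Lambda$, and let $Z\sim N(0,\Gamma)$ be independent of $\Pi$. Then*

$$\sqrt n\,\overline\theta_n\to_d\Phi(Z,\Pi),\qquad\Pr\big\{\overline\theta_n\in\{X_1,\dots,X_n\}\big\}\to\Pr\{\operatorname{dist}(Z,\Pi)<\rho\}.$$

**PROOF.** Give the closed subsets of $\mathbb R^d$, including $\emptyset$, the Fell topology. This space is compact and metrizable, and convergence in it is locally uniform convergence of the distance functions, with values in $[0,\infty]$. The events $\{F\cap C=\emptyset\}$, $C$ compact, form a $\pi$-system that generates its Borel sets. For these facts see Molchanov (2005).

Put $z_n=\sqrt n\,\theta_n=Z_n+o_P(1)$ and $t_n=\sqrt n\,\overline\theta_n$. Every subsequence has a further subsequence along which $(z_n,\Xi_n)\to_d(Z,\Xi)$, with $Z\sim N(0,\Gamma)$. We work along one such subsequence.

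*Independence of $Z$ and $\Xi$.* Let $\xi=\frac12M^{-1}\Delta(X)$, which is bounded and centered. For compact $C$ and $v\in\mathbb R^d$,

$$E\big[e^{i\langle v,\xi\rangle/\sqrt n};\sqrt nX\notin C\big]=1-\frac{v^\top\Gamma v}{2n}-\frac{\Lambda_n(C)}n\big(1+O(n^{-1/2})\big)+o(1/n).$$

The left side also has modulus at most $1-\Lambda_n(C)/n$. Take $n$th powers, using the expansion where $\Lambda_n(C)$ stays bounded and the modulus bound where it tends to infinity. This gives

$$E\big[e^{i\langle v,z_n\rangle};\Xi_n\cap C=\emptyset\big]=e^{-v^\top\Gamma v/2}e^{-\Lambda_n(C)}+o(1).$$

Let $C^\epsilon$ be the closed $\epsilon$-neighborhood of $C$. The map $F\mapsto\operatorname{dist}(C,F)$ is continuous. So whenever $\epsilon>0$ is not an atom of the law of $\operatorname{dist}(C,\Xi)$,

$$E\big[e^{i\langle v,Z\rangle};\Xi\cap C^\epsilon=\emptyset\big]=e^{-v^\top\Gamma v/2}\lim_ne^{-\Lambda_n(C^\epsilon)}.\tag{4.1}$$

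Comparing with the case $v=0$ and letting $\epsilon\downarrow0$ shows that $Z$ and $\Xi$ are independent.

*Absence of ties.* Fix a nonempty closed set $F$. By Rademacher's theorem, $\operatorname{dist}(\cdot,F)$ is differentiable almost everywhere. At a point of differentiability outside $F$, the nearest point is unique and the gradient is nonzero. The gradient of a Lipschitz function vanishes almost everywhere on each level set, so $\{z:\operatorname{dist}(z,F)=\rho\}$ is a null set. By Lemma 2.2, $Z$ has a density. By independence, almost surely $\operatorname{dist}(Z,\Xi)\ne\rho$, and $Z$ has a unique nearest point in $\Xi$ unless $\Xi=\emptyset$.

*Proof of* (i). Define

$$G_n(t)=|t-z_n|_M^2-\rho^2I(t\in\Xi_n).$$

Its minimum is $\min\{0,\operatorname{dist}(z_n,\Xi_n)^2-\rho^2\}$, attained at $\Phi(z_n,\Xi_n)$. This sequence of points is tight, and so is $t_n$ by Theorem 3.1. Hence (2.13) gives $G_n(t_n)\le\min G_n+o_P(1)$. By Skorokhod representation, along a further subsequence if necessary, we may assume that this error tends to zero and that $(z_n,\Xi_n)\to(Z,\Xi)$, both almost surely. There are two cases.

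If $\operatorname{dist}(Z,\Xi)>\rho$, then eventually $\min G_n=0$ while $G_n$ exceeds a fixed positive number on $\Xi_n$. So $t_n\notin\Xi_n$ eventually, and $t_n\to Z$.

If $\operatorname{dist}(Z,\Xi)<\rho$, then $\min G_n$ has a negative limit while $G_n\ge0$ off $\Xi_n$. So $t_n\in\Xi_n$ eventually, and $|t_n-z_n|_M\to\operatorname{dist}(Z,\Xi)$. Every limit point of $t_n$ is then a point of $\Xi$ nearest to $Z$, and there is only one.

In both cases $t_n\to\Phi(Z,\Xi)$. The same argument applies to the exact minimizer $\Phi(z_n,\Xi_n)$, which proves (i). We have also shown that, along the subsequence,

$$\big(z_n,\ t_n,\ I(t_n\in\Xi_n)\big)\to_d\big(Z,\ \Phi(Z,\Xi),\ I(\operatorname{dist}(Z,\Xi)<\rho)\big).\tag{4.2}$$

*Proof of* (iii). For all but countably many $\epsilon$ we have $\Lambda_n(C^\epsilon)\to\Lambda(C^\epsilon)$. Then (4.1) gives $\Pr\{\Xi\cap C=\emptyset\}=e^{-\Lambda(C)}$. So every subsequential limit $\Xi$ has the law of $\Pi$, and (4.2) proves (iii).

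*Proof of* (ii). If $F$ is neither $\emptyset$ nor $\mathbb R^d$, then $\{z:0<\operatorname{dist}(z,F)<\rho\}$ is a nonempty open set on which $\Phi(z,F)\ne z$. Since $Z$ has full support, (4.2) shows that $t_n-z_n\to0$ in probability exactly when every subsequential limit $\Xi$ lies a.s. in $\{\emptyset,\mathbb R^d\}$. By (4.1), each of the two conditions in (ii) implies this.

Conversely, suppose that every subsequential limit has this property. Take one, and let $\alpha=\Pr\{\Xi=\emptyset\}$. No $\epsilon>0$ is exceptional in (4.1). Hence $e^{-\Lambda_n(B)}\to\alpha$ along the subsequence, both when $B$ is a closed ball and when it is a union of two disjoint closed balls of equal radius. Thus $\alpha=\alpha^2$, and one of the two conditions holds along the subsequence.

It remains to rule out different conditions on different subsequences. For the unit ball $B_0$ about the origin, $\Lambda_{n+1}(B_0)\le2\Lambda_n(B_0)$. If both $0$ and $\infty$ were limit points of $\Lambda_n(B_0)$, then infinitely many terms would lie in $[1,2]$. The preceding paragraph excludes this. □

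By (ii), under (A) and (B) the closed median has the limit $N(0,\Gamma)$ when $d\ge3$ and $f$ is bounded near $0$. It has the same limit when $d=2$ and $f(x)$ tends to $0$ or to $\infty$ as $x\to0$. The intermediate planar case includes the one left open by ACG.

**COROLLARY 4.2.** *Let $d=2$. Assume* (A) *and* (B), *and let $f$ be continuous at $0$ with $0<f(0)<\infty$. Put*

$$\Sigma=\frac{\sqrt{\det M}}{2\pi f(0)}\,M^{-1},\qquad\lambda=\frac{3\pi f(0)}{4\sqrt{\det M}}.$$

*Then, with $Z\sim N(0,\Gamma)$ and $V\sim N(0,\Sigma)$ independent,*

$$\sqrt n\,\overline\theta_n\to_d Z+V\,I\big(V^\top MV<\tfrac34\big).\tag{4.3}$$

*This law is not normal. Its covariance is $\Gamma+\big(1-(1+\lambda)e^{-\lambda}\big)\Sigma$. The probability that $\overline\theta_n$ is an observation tends to $1-e^{-\lambda}$.*

**PROOF.** Theorem 4.1(iii) applies with $\Lambda(dt)=f(0)\,dt$ and $\rho^2=3/4$. Let $Z+V$ be the point of $\Pi$ nearest to $Z$. Since $\Pi$ is stationary and independent of $Z$, the vector $V$ is independent of $Z$. The law of $M^{1/2}V$ is rotation invariant, and

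$$\Pr\{|V|_M>r\}=\exp\big(-\pi r^2f(0)/\sqrt{\det M}\big).$$

Thus $V\sim N(0,\Sigma)$. This proves (4.3) and the last assertion.

The variable $W=\lambda|V|_M^2/\rho^2$ is standard exponential and independent of the direction of $M^{1/2}V$. So the second summand in (4.3) has covariance $E[W;W<\lambda]\,\Sigma$, which gives the stated formula. That summand is bounded and not constant, so it is not normal. By Cramér's theorem, a sum of two independent vectors is normal only if both are. □

**REMARK 4.3** (The deepest observation). Under the assumptions of Corollary 4.2, let $\theta_n^*$ maximize $\overline D_n$ over the observations only. Then

$$\sqrt n\,\theta_n^*\to_dN(0,\Gamma+\Sigma).$$

Indeed, the observation nearest to $0$ is $O_P(n^{-1/2})$, so by (2.13) its closed depth is at least $D_n(0)-O_P(1/n)$. Theorem 3.1 therefore applies to $\theta_n^*$. By (2.13) again, $\sqrt n\,\theta_n^*$ minimizes $|t-Z_n|_M^2$ over $\Xi_n$ up to $o_P(1)$. The nearest-point argument in the proof of Theorem 4.1(i) then gives the limit $Z+V$.

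**EXAMPLE 4.4.** Let $P=N(0,I)$ in $\mathbb R^2$. Then $M=I/(4\pi)$, $\Sigma=I$ and $\lambda=3\pi/2$. With $G$ and $V$ independent standard normal vectors,

$$\sqrt n\,\theta_n\to_d\frac2{\sqrt\pi}\,G,\qquad\sqrt n\,\overline\theta_n\to_d\frac2{\sqrt\pi}\,G+V\,I(|V|^2<3\pi).$$

The variances per coordinate of these limits are $4/\pi\approx1.273$ and $4/\pi+1-(1+3\pi/2)e^{-3\pi/2}\approx2.222$. Measured by these variances, closing the triangles lowers the efficiency relative to the sample mean from about $0.785$ to about $0.450$.
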